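\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title{The One-Dimensional Lattice Is the Slowest Network for Periodic Gossip with Weight at Most One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a periodic gossip algorithm, the nodes of a network compute an average by repeating a fixed list of pairwise updates. Kouachi, Dhuli and Singh gave a closed form for the convergence rate on a one-dimensional lattice. We ask whether any other network, with any order of updates, can be slower. For $n\ge3$ nodes and a gossip weight $0<w\le1/2$, we prove that none can: the lattice formula is the exact minimum of the rate per period over all connected networks and all periodic sequences. In particular, the second eigenvalue of average periodic gossip has modulus at most $\cos^2(\pi/n)$. Only the lattice with each link used once attains the minimum, apart from redundant repetitions when $w=1/2$. The error bound holds after every period with prefactor $2$, even if the weights vary arbitrarily in $[w,1-w]$. For average gossip with independent link failures, we obtain the exact worst-case decay rate of the expected error. The main step is a counting theorem for the voter model on a periodic sequence of links.
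\end{abstract}

\section{Introduction}

\IEEEPARstart{G}{ossip} algorithms let a sensor network compute the average of its measurements through exchanges between pairs of neighbors \cite{boyd}, \cite{liu}. When a fixed list of exchanges is repeated, the convergence rate per period is $R=1-|\lambda_2(W)|$, where $W$ is the product of the update matrices in the list. These matrices do not commute, $W$ is in general not symmetric, and $\lambda_2(W)$ may be complex.

Exact results are available for special networks. On a tree with each link used once, the rate does not depend on the order of the links \cite{anderson}, \cite{liu}. Rings are treated in \cite{ring}, and the choice of the gossip weight in \cite{xulau}, \cite{mangoubi}. Kouachi, Dhuli and Singh \cite{kds} computed the spectrum for the one-dimensional lattice, that is, the path on $n$ nodes. For a gossip weight $0<w\le1/2$ and $c=\cos(\pi/n)$, their second eigenvalue can be written as
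\begin{equation}
\Lambda_n(w)=\Big(wc+\sqrt{w^2c^2+1-2w}\Big)^2. \label{Lambda}
\end{equation}
They use the lattice as a tractable model of a sensor network. We ask whether (\ref{Lambda}) is in fact a guarantee for \emph{every} connected network and \emph{every} periodic sequence, and we show that it is.

The general guarantees that we know of are sharp only in order of magnitude. For weights in $[w,1-w]$, Nedi\'c, Olshevsky, Ozdaglar and Tsitsiklis \cite[Lemma 5]{nedic} show that each period removes a fraction at least $w/(2n^2)$ of the squared error. This gives $R\ge w/(4n^2)$, whereas
\[
1-\Lambda_n(w)=\frac{w}{1-w}\,\frac{\pi^2}{n^2}+O(n^{-4}).
\]
Sharp constants are known for a single matrix. Fiedler \cite{fiedler} proved that the path minimizes the algebraic connectivity of connected graphs, and our inequality reduces to his at first order in $w$ as $w\to0$. Montenegro \cite{montenegro} obtained bounds of the type $\cos(\pi/n)$ for the complex eigenvalues of random walks on directed graphs. For periodic gossip it is not enough to estimate one period at a time. At $w=1/2$, a one-period estimate in a norm that does not depend on the sequence cannot do better than $\cos(\pi/n)$ (Remark \ref{aperiodic}), while the true value is $\cos^2(\pi/n)$.

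We represent gossip by the voter model \cite{holley}. Bounding convergence through a random set whose size is a martingale is the idea behind evolving sets \cite{morris}, and the sine test function is used for that purpose in \cite{montenegro}. Our use of concave partial sums follows Lov\'asz and Simonovits \cite{lovasz}. The new ingredients are a count of the moves that periodicity forces on the random set, and the analysis of equality.

\subsection{Main Contributions}
Throughout, $n\ge3$, $0<w\le1/2$, and the links used in a period form a connected network. Rates are measured per period.

\noindent(1) We prove that the Euclidean error after $M$ periods is at most $2\Lambda_n(w)^M$ times the initial error, for arbitrary time-varying weights in $[w,1-w]$. For the common weight $w$, the smallest possible rate is exactly $1-\Lambda_n(w)$ (Theorem \ref{main}).

\noindent(2) For the common weight $w$, we show that only the lattice with each link used once has this rate, up to redundant repetitions when $w=1/2$ (Theorem \ref{unique}).

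\noindent(3) For average gossip in which each exchange fails independently with probability $p<1$, we show that the worst decay factor of the expected spread of the values is exactly $\Lambda_n((1-p)/2)$ (Theorem \ref{fail}).

\subsection{Organization}
Section II fixes the notation, and Section III introduces the voter model. Section IV proves the counting theorem. The worst-case rate and its extremal sequences are found in Section V, and link failures are treated in Section VI. Section VII gives numerical values, and Section VIII concludes.

\section{Brief Review of Weighted Periodic Gossip}

Let $V=\{1,\dots,n\}$. A gossip on the link $e=\{i,j\}$ with weight $a\in[0,1]$ replaces $(x_i,x_j)$ by
\[
\big((1-a)x_i+ax_j,\ ax_i+(1-a)x_j\big)
\]
and leaves the other values unchanged. We write $P_e(a)$ for its matrix. Average gossip is the case $a=1/2$.

A sequence of links $E=(e_1,\dots,e_T)$ is \emph{complete} if its links form a connected graph on $V$. Links may be repeated, and simultaneous gossips on disjoint links are listed in any order. We call $E$ a \emph{lattice sequence} if its links form a path through all the nodes and each occurs once. We extend $E$ to all $t\in\mathbb Z$ by $e_{t+T}=e_t$. From a given vector $x(0)$, the algorithm computes
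\[
x(t)=P_{e_t}(w_t)\,x(t-1),\qquad t=1,2,\dots
\]
The average $\bar x$ of the entries is preserved. When every $w_t$ equals $w$, we put $W=P_{e_T}(w)\cdots P_{e_1}(w)$ and let $|\lambda_2(W)|$ be its spectral radius on the vectors of sum zero.

To cover varying weights and link failures together, we assume only the following.

\smallskip\noindent\textbf{(A)} \emph{The weights $w_t$ are independent random variables in $[0,1]$, and $a_t:=\Ex\min(w_t,1-w_t)\ge w$ for all $t$.}\smallskip

Deterministic weights in $[w,1-w]$ satisfy (A). We write $\|x\|$ for the Euclidean norm, $x^\downarrow$ for the nonincreasing rearrangement of $x$, and $\osc x=\max_i x_i-\min_i x_i$.

The number $\mu=\sqrt{\Lambda_n(w)}$ is the positive root of
\begin{equation}
\mu^2=2wc\mu+1-2w. \label{mu}
\end{equation}
Comparing the two sides at $c$ and at $1$ gives $c\le\mu<1$. Moreover,
\begin{equation}
\mu^{n-2}\ge c^{n-2}\ge 1/2. \label{half}
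\end{equation}
Indeed, $c^{n-2}$ equals $1/2$ for $n=3,4$ and exceeds $0.52$ for $n=5,6,7$. For $n\ge8$ it is at least $1-(n-2)\pi^2/(2n^2)>1/2$.

\section{A Voter Model for Periodic Gossip}

\subsection{Histories and Their Cost}
A link \emph{crosses} a set $A\subseteq V$ if exactly one of its nodes lies in $A$. A \emph{history} is a sequence of sets $A_0,A_1,\dots$ that obeys the following rules. If $e_t$ does not cross $A_{t-1}$, then $A_t=A_{t-1}$, at cost $0$. If $e_t=\{i,j\}$ with $i\in A_{t-1}$ and $j\notin A_{t-1}$, one of four moves is made:
\begin{itemize}
\item \emph{add} $j$, or \emph{remove} $i$, at cost $1$;
\item \emph{keep} the set, or \emph{exchange} $i$ for $j$, at cost $2$.
\end{itemize}
Let $C_t$ be the total cost of the first $t$ steps. A history is \emph{live} if none of its sets is $\emptyset$ or $V$. These two sets are absorbing.

\subsection{Random Histories}
Given the weights, we make the moves at random. At a crossing step, we add with probability $\min(w_t,1-w_t)$ and remove with the same probability. With the remaining probability, we keep if $w_t\le1/2$ and exchange if $w_t>1/2$. Then $j\in A_t$ with probability $w_t$, and $i\in A_t$ with probability $1-w_t$. By induction, the indicator vectors satisfy
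\begin{equation}
\Ex[\one_{A_t}\mid w_1,\dots,w_t]=P_{e_t}(w_t)\cdots P_{e_1}(w_1)\one_{A_0}. \label{voter}
\end{equation}
After averaging over the independent weights, $A_t$ is a Markov chain that adds and removes with probability $a_t$ each at a crossing step. We write $\Ex_A$ for the expectation when $A_0=A$.

\begin{lemma}\label{level}
Let $F:\mathbb R^n\to\mathbb R$ be convex, positively homogeneous, and invariant under adding multiples of $\one$. Let $y=x(0)^\downarrow$, and let $L_j$ consist of the first $j$ nodes in this ordering. Then
\[
\Ex F(x(t))\le\sum_{j=1}^{n-1}(y_j-y_{j+1})\,\Ex_{L_j}F(\one_{A_t}).
\]
\end{lemma}
\begin{IEEEproof}
We have $x(0)=y_n\one+\sum_j(y_j-y_{j+1})\one_{L_j}$. Apply the first $t$ gossips to this identity and use the subadditivity of $F$. Then apply (\ref{voter}) and Jensen's inequality to each term.
\end{IEEEproof}

\section{Lower Bound on the Cost of a Live History}

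Completeness forces a live history to pay at least $1$ in each period. It can pay exactly $1$ in many consecutive periods, for example when the boundary of the set travels along a lattice against the order of the gossips. The next theorem limits the total saving.

\begin{theorem}\label{count}
If $E$ is complete, every live history $A_0,\dots,A_{MT}$ has cost $C_{MT}\ge2M-n+2$.
\end{theorem}

We may assume $M\ge1$. The proof has four steps.

\subsection{Step 1: Coloring the Events}
Call each $t\in\mathbb Z$ an \emph{event}. Period $m$ consists of the events $(m-1)T+1,\dots,mT$. For each node $i$, join every event involving $i$ to the next such event by a directed \emph{segment}. These segments form the \emph{line} $\ell_i$.

Give an event $t\in[1,MT]$ the color $1$ if $e_t\subseteq A_t$, the color $0$ if $e_t\cap A_t=\emptyset$, and the color $*$ otherwise. The $*$ events are the moves of cost $2$. A segment is \emph{cut} if its two ends have the colors $0$ and $1$, in either order. If a cut segment of $\ell_i$ ends at $t$, then step $t$ adds or removes $i$. Such a move changes only one node, so
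\begin{equation}
C_{MT}\ge2\,\#\{*\text{ events}\}+\#\{\text{cut segments}\}. \label{costcut}
\end{equation}

There is a directed path from period $1$ to period $M$ that avoids the color $0$. To construct it backwards, start at the last event in $[1,MT]$ of some node of $A_{MT}$. If an event $t>T$ is not colored $0$, then $e_t$ contains a node $j\in A_{t-1}$. The previous event on $\ell_j$ is then positive and not colored $0$, and we move to it. By symmetry, there is also such a path that avoids the color $1$. We call these two paths the \emph{lineages}.

\subsection{Step 2: Contracting to a Tree}
Let $H$ be the undirected multigraph formed by the events $1,\dots,T$ and the segments between them. It is connected because $E$ is complete. Delete its bridges, and call the $N$ components \emph{clusters}. Each cluster is a single event or is $2$-edge-connected. Contracting the clusters turns $H$ into a tree.

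The part of $\ell_i$ in $H$ uses each bridge at most once. It therefore becomes a path $\pi_i$ in this tree, possibly a single vertex. The paths $\pi_i$ partition the $N-1$ edges of the tree.

Form a bipartite graph $\mathcal B$ by joining each node $i$ to the clusters on $\pi_i$. It is connected and has $n+N$ vertices and $n+N-1$ edges, so it is a tree. Every cluster is adjacent to at least two nodes. Hence $2N\le n+N-1$, that is, $N\le n-1$.

Make the same contraction in every period, and let $X_m$ be the \emph{copy} of the cluster $X$ in period $m$. The line $\ell_i$ now runs along $\pi_i$ in one period after another. For $1\le m\le M$, color $X_m$ with $0$ or $1$ if all its events have that color, and with $*$ otherwise.

Place a \emph{charge} of $2$ on each $*$ copy. Place a charge of $1$ on each remaining segment whose end copies have the colors $0$ and $1$. A $*$ copy contains a $*$ event or, by $2$-edge-connectivity, at least two cut segments. By (\ref{costcut}), the total charge is at most $C_{MT}$. The lineages become directed paths of copies, which still avoid the colors $0$ and $1$ respectively.

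\subsection{Step 3: Labeling by Half Periods}
Root $\mathcal B$ at a cluster $Z$, and give $Z$ depth $0$. The depth of a node is one more than that of its parent cluster. Every cluster other than $Z$ has the depth of its parent node. Copies have the depth of their cluster, and the remaining segments of $\ell_i$ have the depth of $i$.

Put $\phi(Z)=0$. If the node $i$ has parent $X$ and a child $Y$, put
\[
\phi(Y)=\begin{cases}\phi(X)+1,&Y\text{ comes after }X\text{ on }\pi_i,\\ \phi(X)-1,&Y\text{ comes before }X\text{ on }\pi_i.\end{cases}
\]
The values of $\phi$ form an interval of at most $N$ integers, so $\max\phi-\min\phi\le n-2$. Give $X_m$ the \emph{label} $2m+\phi(X)$.

If $i$ has parent $X$, we call the part of $\ell_i$ strictly between $X_m$ and $X_{m+1}$ an \emph{arc}. It contains one copy of each child of $i$, and all these copies have the label $2m+\phi(X)+1$. Give the segments of the arc this label too. Thus an arc with label $s$ and depth $d$ has ends with labels $s-1$ and $s+1$ and depth $d-1$. From one copy to the next along a line, the label increases by $0$, $1$ or $2$.

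Every copy with label in
\[
I=[\,1+\max\phi,\ 2M+1+\min\phi\,]
\]
belongs to one of the periods $1,\dots,M$, and so is colored. For $s,s+1\in I$, the \emph{slab} $\Sigma_s$ consists of all copies and segments with label $s$ or $s+1$. There are at least $2M-n+2$ slabs. The \emph{cell} $(d,s)$ consists of all copies and segments with depth $d$ and label $s$. A cell lies in at most two slabs.

\subsection{Step 4: Counting the Charge}
We first show that every slab carries some charge. Suppose that $\Sigma_s$ carries none. It contains exactly one copy of each cluster, and none is colored $*$. Let the node $i$ have parent $X$ and a child $Y$. The copy of $X$ in the slab is an end of the arc through the copy of $Y$ in the slab. That arc is uncharged, so the two copies have the same color. As $\mathcal B$ is connected, all copies in the slab have the same color.

On the other hand, each lineage starts at a label at most $2+\max\phi\le s+1$ and ends at a label at least $2M+\min\phi\ge s$. Its labels increase by at most $2$ at a time, so it visits a copy in the slab. The common color can thus be neither $0$ nor $1$, a contradiction.

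Now let each slab \emph{select} one of its charged cells of least depth. It suffices to show that a cell selected twice has charge at least $2$, since the total charge is then at least the number of slabs.

Suppose that $\Sigma_{s-1}$ and $\Sigma_s$ both select $(d,s)$ and that its charge is $1$. Nothing of depth less than $d$ with label $s-1$, $s$ or $s+1$ is charged. The cell has no $*$ copy and exactly one charged segment, so $d\ge1$. This segment lies on an arc of some node $i$, with parent $X$. The ends of the arc are the copies of $X$ with labels $s\pm1$. They have depth $d-1$, so they are not colored $*$. The color changes exactly once along the arc, so the two ends have different colors.

If $d=1$, then $X=Z$. A second node is adjacent to $Z$, and it has an arc in the same cell with the same two ends. That arc must also be charged, a contradiction.

If $d\ge2$, let $j$ be the parent of $X$ and $X'$ the parent of $j$. The two copies of $X$ lie on the arcs of $j$ with labels $s-1$ and $s+1$. These arcs have depth $d-1$, and they meet at the copy of $X'$ with label $s$ and depth $d-2$. The two copies of $X$ are therefore joined by an uncharged path of colored copies, so they have the same color. This contradiction completes the proof of Theorem \ref{count}.\hfill$\blacksquare$

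\section{Explicit Formula for the Worst-Case Convergence Rate}

\subsection{From Cost to Contraction}

\begin{lemma}\label{compare}
Assume (A), and let $K$ be an integer. If every live history $A_0,\dots,A_\tau$ has cost at least $K$, then
\[
\|\Ex[x(\tau)^\downarrow]-\bar x\one\|\le\mu^K\|x(0)-\bar x\one\|.
\]
\end{lemma}
\begin{IEEEproof}
Define a symmetric matrix $B$ by $(Bu)_j=(u_{j-1}+u_{j+1})/2$, where $u_0=u_1$ and $u_{n+1}=u_n$. It preserves sums and maps nonincreasing vectors to nonincreasing vectors. For $0\le k<n$, the vector with entries $\cos(k\pi(j-\frac12)/n)$ is an eigenvector with eigenvalue $\cos(k\pi/n)$. Thus $B$ has norm $c$ on the vectors of sum zero.

Let $z=\Ex[x(\tau)^\downarrow]-\bar x\one$. Put $z^{(k)}=z$ for $k\le0$, and
\[
z^{(k)}=2wBz^{(k-1)}+(1-2w)z^{(k-2)},\qquad k\ge1.
\]
These vectors are nonincreasing and have sum zero. By (\ref{mu}) and induction, $\|z^{(k)}\|\le\mu^k\|z\|$ for all integers $k$.

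Let $g_k(j)$ be the sum of the first $j$ entries of $z^{(k)}$. Then $g_k$ is concave and vanishes at $0$ and $n$. Write $Dg(j)=(g(j-1)+g(j+1))/2$ for $0<j<n$. Summing the recurrence gives
\begin{equation}
g_k=2wDg_{k-1}+(1-2w)g_{k-2},\qquad k\ge1. \label{grec}
\end{equation}
Concavity gives $Dg_k\le g_k$, so $g_1\le g_0=g_{-1}$. Induction in (\ref{grec}) then gives $g_k\le g_{k-1}$ for all $k$. In particular $Dg_{k-1}\le g_{k-2}$. Since $a_t\ge w$, it follows that
\begin{equation}
2a_tDg_{k-1}+(1-2a_t)g_{k-2}\le g_k \label{super}
\end{equation}
for all $k$. Here we use (\ref{grec}) if $k\ge1$ and concavity if $k\le0$.

Inequality (\ref{super}) says that $g_{K-C_t}(|A_t|)$ is a supermartingale. At time $\tau$, either $|A_\tau|\in\{0,n\}$ or $C_\tau\ge K$. In both cases its value is $g_0(|A_\tau|)$. Hence $\Ex_A\,g_0(|A_\tau|)\le g_K(|A|)$.

The function $F(u)=\langle z,u^\downarrow\rangle$ is the largest inner product of $u$ with a rearrangement of $z$. It satisfies the hypotheses of Lemma \ref{level}, and $F(\one_A)=g_0(|A|)$. That lemma and summation by parts yield
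\begin{align*}
\|z\|^2=\Ex F(x(\tau))&\le\sum_{j=1}^{n-1}(y_j-y_{j+1})g_K(j)\\
&=\langle z^{(K)},y-\bar x\one\rangle\\
&\le\mu^K\|z\|\,\|x(0)-\bar x\one\|.
\end{align*}
This is the required bound.
\end{IEEEproof}

\subsection{The Worst-Case Rate}

\begin{theorem}\label{main}
Let $n\ge3$ and $0<w\le1/2$, and let $E$ be complete. For all deterministic weights $w_t\in[w,1-w]$ and all $M\ge0$,
\begin{equation}
\|x(MT)-\bar x\one\|\le2\,\Lambda_n(w)^M\,\|x(0)-\bar x\one\|. \label{bound}
\end{equation}
For the common weight $w$, we have $|\lambda_2(W)|\le\Lambda_n(w)$, with equality for every lattice sequence.
\end{theorem}
\begin{IEEEproof}
By Theorem \ref{count}, Lemma \ref{compare} applies with $\tau=MT$ and $K=2M-n+2$. Together with (\ref{half}), this gives (\ref{bound}). Taking $M$th roots and letting $M\to\infty$ bounds $|\lambda_2(W)|$.

The value for the lattice is known \cite{kds}. We verify it for every order of the links by the scaling used in the theory of successive over-relaxation \cite{young}. Number the nodes along the path, and let $u_k=\sum_{i\le k}(x_i-\bar x)$, so that $u_0=u_n=0$. The gossip on the $k$th link changes only $u_k$, replacing it by
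\[
(1-2w)u_k+w(u_{k-1}+u_{k+1}).
\]
Put $r_1=0$. Let $r_{k+1}=r_k+1$ if link $k+1$ comes after link $k$ in $E$, and $r_{k+1}=r_k-1$ otherwise. Start from $u_k=\mu^{r_k}\sin(k\pi/n)$.

Suppose that each earlier gossip of the period has multiplied its coordinate by $\mu^2$. When link $k$ is used, we then have $u_{k\pm1}=\mu^{r_k+1}\sin((k\pm1)\pi/n)$. So $u_k$ is multiplied by $1-2w+2wc\mu=\mu^2$ as well. Hence $\mu^2$ is an eigenvalue of $W$ on the vectors of sum zero.
\end{IEEEproof}

The constant $2$ in (\ref{bound}) is attained for the lattice with $n=3$ and $w=1/2$. There $W$ acts on the vectors of sum zero as a product of projections onto two lines at angle $\pi/3$, and $W^M$ has norm $2\cdot4^{-M}$ for $M\ge1$.

\begin{remark}\label{aperiodic}
Periodicity is essential. Suppose that average gossip may use a different complete sequence in each window. Lemma \ref{compare} with $K=1$ shows that each window multiplies the error by at most $\cos(\pi/n)$. This is attained asymptotically. Let $S_1$ and $S_2$ be the products of the gossips on the odd and the even links of the lattice, and alternate the windows $S_1S_2$ and $S_2S_1$. Two windows give $S_2S_1S_2$, which has the eigenvalue $\cos^2(\pi/n)$ of $S_1S_2$. Thus periodicity exactly doubles the worst-case exponent of average gossip.
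\end{remark}

\subsection{Uniqueness of the Slowest Network}

Call a gossip \emph{redundant} if, in the periodic extension, the latest earlier gossip that shares a node with it uses the same link. At $w=1/2$, deleting a redundant gossip preserves completeness and the spectrum of $W$. Indeed, cyclic shifts of $E$ preserve the spectrum, gossips on disjoint links commute, and $P_e(1/2)^2=P_e(1/2)$. We call $E$ \emph{reduced} if it has no redundant gossip.

\begin{theorem}\label{unique}
Let $n\ge3$, and let $E$ be complete. Suppose that $0<w<1/2$, or that $w=1/2$ and $E$ is reduced. Then $|\lambda_2(W)|=\Lambda_n(w)$ if and only if $E$ is a lattice sequence.
\end{theorem}

In this subsection, histories use only the moves that have positive probability for the common weight $w$. These are add, remove and, if $w<1/2$, keep. The \emph{surplus} of a history of $t$ steps is its cost minus $2t/T$.

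\begin{lemma}\label{surplus}
Under the hypotheses of Theorem \ref{unique}, suppose that the surpluses of the live histories from some $A_0\ne\emptyset,V$ are bounded above. Then $E$ is a lattice sequence.
\end{lemma}
\begin{IEEEproof}
A live history meets a crossing step within any $T$ steps. By always removing, we can therefore reach a singleton.

\emph{1) For $w<1/2$.} From the singleton, always add. We pass through sets $U_k=\{v_1,\dots,v_k\}$ for $1\le k<n$; let $v_n$ be the remaining node. If two gossips of the period crossed $U_k$, then keeping $U_k$ would cost at least $4$ per period, and the surplus would be unbounded. So each $U_k$ is crossed exactly once.

A gossip on $\{v_i,v_j\}$ crosses $|i-j|$ of these $n-1$ sets, and there are at least $n-1$ gossips. The gossips must therefore be the links $\{v_k,v_{k+1}\}$, once each.

\emph{2) For $w=1/2$.} A \emph{state} is a set together with the time modulo $T$. It is \emph{reachable} if a live history from $A_0$ ends there. No live history from a reachable state back to itself can have positive surplus, since it could be repeated.

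A \emph{leaf} is a node that has only one gossip per period. A \emph{pair state} is a state with $A_t=e_t$. It is a \emph{leaf state} if $e_t$ contains a leaf. One addition leads from a singleton to a pair state.

In a pair state $\{u,v\}$, the next gossips of $u$ and $v$ are distinct because $E$ is reduced. Say that of $v$ comes first. Remove $v$ there, and add at the next gossip of $u$. This leads to a pair state at cost $2$, in fewer than $T$ steps unless $u$ is a leaf. Since the surplus is bounded, repeating this operation leads to a leaf state.

Surpluses are multiples of $1/T$. We may therefore choose a live history of largest surplus among those from $A_0$ that end in a leaf state. Let its last set be $\{v_1,v_2\}$, with $v_1$ a leaf. The following statement now holds for $k=2$.

\smallskip\noindent$(\mathrm H_k)$ \emph{The nodes $v_1,\dots,v_k$ are distinct, and $k<n$. The only gossips of the period that involve any of $v_1,\dots,v_{k-1}$ are $f_j=\{v_j,v_{j+1}\}$ for $j<k$, once each. The state with the set $U_k=\{v_1,\dots,v_k\}$ just after $f_{k-1}$ is reachable.}\smallskip

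Assume $(\mathrm H_k)$. By completeness, $v_k$ has a gossip other than $f_{k-1}$. Let $f_k=\{v_k,v_{k+1}\}$ be the first one after $f_{k-1}$. Then $v_{k+1}\notin U_k$, and the set remains $U_k$ until $f_k$.

We claim that $v_k$ has no third gossip. Otherwise its next gossip $g=\{v_k,v'\}$ after $f_k$ comes before the next $f_{k-1}$. If $v'=v_{k+1}$, then, since $E$ is reduced, $v_{k+1}$ has a gossip between $f_k$ and $g$, with a partner outside $U_{k+1}$. If $v'\ne v_{k+1}$, then $v'$ lies outside $U_{k+1}$. In either case $U_{k+1}\ne V$. Add $v_{k+1}$ at $f_k$, and continue as follows.

(i) \emph{$v_{k+1}$ is not a leaf.} Add at $f_{k-1}$, and remove at all other crossing steps before the next $f_k$. The node $v_k$ is removed at $g$ and added at $f_{k-1}$. The node $v_{k+1}$ is removed at its next gossip: its partner there is either outside $U_{k+1}$, or is $v_k$ at a time strictly between $g$ and $f_{k-1}$. Just before the next $f_k$, the set is $U_k$ again. This closed history costs $4$ in one period, which is impossible.

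(ii) \emph{$v_{k+1}$ is a leaf and $k\ge3$.} Remove $v_k$ at $g$, and remove $v_{k-1}$ at the next $f_{k-1}$. Then remove $v_{k+1}$ at the next $f_k$ and add $v_{k-1}$ at the next $f_{k-2}$, in whichever order these occur. Finally, add $v_k$ at the following $f_{k-1}$. No other step crosses the set. Just before the next $f_k$, the set is $U_k$ again. This closed history costs $6$ in two periods, which is impossible.

(iii) \emph{$v_{k+1}$ is a leaf and $k=2$.} Remove $v_2$ at $g$, remove $v_1$ at the next $f_1$, and add $v_2$ at the next $f_2$. We have gone from the leaf state $\{v_1,v_2\}$ to the leaf state $\{v_2,v_3\}$ at cost $4$ in less than two periods. This contradicts the choice of a largest surplus.

All these histories are live, since their sets are nonempty subsets of $U_{k+1}$. The claim follows. If $k+1<n$, adding $v_{k+1}$ at $f_k$ gives $(\mathrm H_{k+1})$. If $k+1=n$, the only gossips are $f_1,\dots,f_{n-1}$, and $E$ is a lattice sequence.
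\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{unique}]
Lattice sequences attain equality by Theorem \ref{main}. Let $E$ be any other sequence satisfying the hypotheses, and put $h(A)=\sin(\pi|A|/n)$.

Define a new chain on the sets other than $\emptyset$ and $V$ by multiplying the probability of each step $A\to A'$ of cost $\kappa$ by $\mu^{-\kappa}h(A')/h(A)$. At a crossing step, the new probabilities add up to $2wc/\mu+(1-2w)/\mu^2=1$. Write $\widetilde\Ex$ for the new expectation, and put $\sigma_M=C_{MT}-2M$. Then
\begin{equation}
\Ex_A\,h(A_{MT})=\mu^{2M}h(A)\,\widetilde\Ex_A\,\mu^{\sigma_M}. \label{tilt}
\end{equation}

Fix $b>0$. By Lemma \ref{surplus}, every set $A\ne\emptyset,V$ starts a live history with surplus at least $b+2$. Since $n\ge3$, it can be continued as a live history to the end of a period, and its surplus is then at least $b$. Each of these finitely many histories has positive probability in the new chain. Almost surely, the chain therefore follows one of them, starting at some multiple of $T$.

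Applying Theorem \ref{count} before and after that stretch gives $\liminf\sigma_M\ge b-2(n-2)$. As $b$ is arbitrary, $\sigma_M\to\infty$ almost surely. Also $\sigma_M\ge-(n-2)$. By bounded convergence, there is an $M_0$ with $\widetilde\Ex_A\mu^{\sigma_{M_0}}\le1/2$ for all $A\ne\emptyset,V$.

Now iterate (\ref{tilt}) over blocks of $M_0$ periods, and use $h\ge\sin(\pi/n)$ on these sets. The original chain is live after $M$ periods with probability $O(\theta^M)$, where $\theta=2^{-1/M_0}\Lambda_n(w)$. Lemma \ref{level} with $F=\osc$ gives
\begin{equation}
\Ex\osc x(MT)=O(\theta^M)\,\osc x(0). \label{strict}
\end{equation}
Since $\osc$ is a norm on the vectors of sum zero, $|\lambda_2(W)|\le\theta<\Lambda_n(w)$.
\end{IEEEproof}

\begin{remark}
Lattice sequences cease to be the slowest as soon as $w$ passes $1/2$. For $w$ slightly above $1/2$, their second eigenvalue is still given by (\ref{Lambda}) \cite{kds}, and it is less than $\cos^2(\pi/n)$. Using each link twice in succession amounts to the weight $2w(1-w)<1/2$, which gives a second eigenvalue greater than $\cos^2(\pi/n)$. For a common weight $w\in(1/2,1)$, Theorem \ref{main} still gives $|\lambda_2(W)|\le\Lambda_n(1-w)$, but we do not claim that this is sharp.
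\end{remark}

\section{Effect of Link Failures on the Worst-Case Rate}

Consider average gossip in which each scheduled gossip fails independently with probability $p$. After a failure, both nodes retain their values. For the lattice, \cite{kds} computes the second eigenvalue of the mean gossip matrix. That eigenvalue describes the mean of $x(t)$, so by itself it bounds the expected error only from below. We show that it also gives an upper bound, on every connected network.

\begin{theorem}\label{fail}
Let $n\ge3$ and $0\le p<1$, and put $\Lambda=\Lambda_n((1-p)/2)$. For every complete $E$ and all $M\ge0$,
\[
\Ex\osc x(MT)\le2\sqrt2\,\Lambda^M\,\|x(0)-\bar x\one\|.
\]
For every lattice sequence, there is a nonconstant $x(0)$ with $\Ex\osc x(MT)\ge\Lambda^M\osc x(0)$ for all $M$. If $p>0$ and $E$ is any other complete sequence, then $\Ex\osc x(MT)=O(\theta^M)$ for some $\theta<\Lambda$.
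\end{theorem}
\begin{IEEEproof}
Here $w_t=0$ with probability $p$, and $w_t=1/2$ otherwise. So (A) holds with $w=(1-p)/2$. For $z=\Ex[x(MT)^\downarrow]-\bar x\one$, we have
\[
\Ex\osc x(MT)=z_1-z_n\le\sqrt2\,\|z\|.
\]
Theorem \ref{count}, Lemma \ref{compare} and (\ref{half}) give the upper bound.

By independence, $\Ex x(MT)=W^Mx(0)$, where $W$ has the common weight $w$. For a lattice sequence, take the eigenvector from the proof of Theorem \ref{main}. The convexity of $\osc$ gives the lower bound.

Finally, the chain $A_t$ has the same law as for the common weight $w$, and $w<1/2$ if $p>0$. The proof of (\ref{strict}) therefore applies unchanged.
\end{IEEEproof}

\section{Numerical Results}

Table \ref{tab} evaluates the exact worst-case rate $1-\Lambda_n(w)$ and the guarantee $1-\sqrt{1-w/(2n^2)}$ given by \cite[Lemma 5]{nedic}. The latter covers a wider class of algorithms, including aperiodic ones. For periodic gossip, the exact rate exceeds it by a factor that tends to $4\pi^2/(1-w)$, which is about $79$ for average gossip. By Theorem \ref{fail}, the exact rates for $w=0.25$ also apply to average gossip with failure probability $0.5$.

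\begin{table}[t]
\centering
\caption{Worst-Case Convergence Rate per Period}
\label{tab}
\begin{tabular}{|r|c|c|c|}
\hline
\textbf{Nodes} & \textbf{Weight} & \textbf{Exact Rate} & \textbf{Bound from \cite{nedic}}\\ \hline
10 & 0.5 & $9.55\times10^{-2}$ & $1.25\times10^{-3}$\\ \hline
100 & 0.5 & $9.87\times10^{-4}$ & $1.25\times10^{-5}$\\ \hline
1000 & 0.5 & $9.87\times10^{-6}$ & $1.25\times10^{-7}$\\ \hline
10 & 0.25 & $3.22\times10^{-2}$ & $6.25\times10^{-4}$\\ \hline
100 & 0.25 & $3.29\times10^{-4}$ & $6.25\times10^{-6}$\\ \hline
1000 & 0.25 & $3.29\times10^{-6}$ & $6.25\times10^{-8}$\\ \hline
\end{tabular}
\end{table}

To illustrate Theorem \ref{unique}, take $n=4$ and $w=1/2$, so that $\Lambda_4(w)=0.5$. The star with each link used once has the characteristic polynomial $\lambda(\lambda-1)(8\lambda^2-5\lambda+1)/8$, and $|\lambda_2|=8^{-1/2}\approx0.354$. The reduced sequence $\{2,3\},\{1,2\},\{2,3\},\{3,4\}$ has $|\lambda_2|=(9+\sqrt{17})/32\approx0.410$.

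\section{Conclusions}

For a gossip weight $0<w\le1/2$, the convergence rate of the one-dimensional lattice is the exact worst case per period among all connected networks with the same number $n\ge3$ of nodes. Up to redundant gossips at $w=1/2$, only lattice sequences attain it. The lattice formulas of \cite{kds} can therefore be used in this range as guarantees when the topology and the order of the gossips are unknown. The same is true for average gossip with independent link failures. The exact worst case for a common weight above $1/2$ remains open.

\begin{thebibliography}{99}

\bibitem{boyd} S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah, ``Randomized gossip algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 6, 2006.

\bibitem{liu} J. Liu, S. Mou, A. S. Morse, B. D. O. Anderson, and C. Yu, ``Deterministic gossiping,'' \emph{Proc. IEEE}, vol. 99, no. 9, 2011.

\bibitem{anderson} B. D. O. Anderson, C. Yu, and A. S. Morse, ``Convergence of periodic gossiping algorithms,'' in \emph{Perspectives in Mathematical System Theory, Control, and Signal Processing}. Springer, 2010.

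\bibitem{ring} S. Mou, A. S. Morse, and B. D. O. Anderson, ``Convergence rate of optimal periodic gossiping on ring graphs,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2015.

\bibitem{xulau} C.-Z. Xu and F. C. M. Lau, ``The generalized dimension exchange method for load balancing in $k$-ary $n$-cubes and variants,'' \emph{J. Parallel Distrib. Comput.}, vol. 24, 1995.

\bibitem{mangoubi} O. Mangoubi, S. Mou, J. Liu, and A. S. Morse, ``Towards optimal convex combination rules for gossiping,'' in \emph{Proc. American Control Conf.}, 2013.

\bibitem{kds} S. Kouachi, S. Dhuli, and Y. N. Singh, ``Convergence rate analysis for periodic gossip algorithms in wireless sensor networks,'' arXiv:1805.02430, 2018.

\bibitem{nedic} A. Nedi\'c, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, ``On distributed averaging algorithms and quantization effects,'' \emph{IEEE Trans. Autom. Control}, vol. 54, no. 11, 2009. Lemma numbers refer to arXiv:0711.4179.

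\bibitem{fiedler} M. Fiedler, ``Algebraic connectivity of graphs,'' \emph{Czechoslovak Math. J.}, vol. 23, 1973.

\bibitem{montenegro} R. Montenegro, ``The simple random walk and max-degree walk on a directed graph,'' \emph{Random Structures Algorithms}, vol. 34, 2009.

\bibitem{holley} R. A. Holley and T. M. Liggett, ``Ergodic theorems for weakly interacting infinite systems and the voter model,'' \emph{Ann. Probab.}, vol. 3, 1975.

\bibitem{morris} B. Morris and Y. Peres, ``Evolving sets, mixing and heat kernel bounds,'' \emph{Probab. Theory Related Fields}, vol. 133, 2005.

\bibitem{lovasz} L. Lov\'asz and M. Simonovits, ``The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume,'' in \emph{Proc. IEEE Symp. Foundations of Computer Science}, 1990.

\bibitem{young} D. Young, ``Iterative methods for solving partial difference equations of elliptic type,'' \emph{Trans. Amer. Math. Soc.}, vol. 76, 1954.

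\end{thebibliography}

\end{document}
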